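\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{When the Lower Value of an Exit-Time Differential Game Exceeds the Upper Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, under the Isaacs condition, the Elliott--Kalton lower value of a smooth exit-time game can exceed its upper value. Neither player can then win with any nonanticipative strategy, although the outcome is decided in bounded time. The main result is a criterion for systems in which the controls enter additively and range over convex compact sets $P,Q\subset\R^n$. The values are in the expected order for all drifts, targets and lifelines, uncontrolled extra coordinates being allowed, if and only if one of the sets $P$, $-Q$ is a Minkowski summand of the other. We also reverse the values at one initial state of a polynomial system in $\R^5$, either with a lifeline and convex control sets, or with no lifeline and a two-point control set. Finally, any two Borel functions $\R^k\to[0,1]$ are, up to a common affine term, the lower and upper values of a smooth time-optimal game with lifeline on an open subset of $\R^{k+10}$.
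\end{abstract}

\section{Introduction}

We study zero-sum differential games that stop when the state leaves a domain. Such a game is specified by
\begin{itemize}
\item a system $\dot z=f(z,p,q)$, where $p$ and $q$ are chosen by two players;
\item two disjoint closed sets, a target $M_1$ and a lifeline $M_2$;
\item a positive running cost and an exit cost, the latter infinite on $M_2$.
\end{itemize}
The first player minimizes the total cost and the second maximizes it. Time-optimal games and the lifeline games of Isaacs \cite{Isaacs} are special cases. The general formulation goes back to Krasovskii and Subbotin \cite{KS} and was recently taken up by Kolpakova \cite{Kolpakova}.

The lower value $V^-$ is the cost that the first player can guarantee if he may respond to the whole past and present of the opponent's control. The upper value $V^+$ is defined with the roles exchanged \cite{EK}. The inequality $V^-\le V^+$ is a weak form of the alternative: at every level of cost, at least one player achieves his aim up to an arbitrarily small error. It is not a formal consequence of the definitions, since two such strategies need not produce a common motion. If it fails, then no choice of nonanticipative strategy classes gives the game a value.

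Earlier positive results are of three kinds. The first kind identifies $V^\pm$ with viscosity solutions of the Isaacs equations and applies a comparison principle \cite{ES,BCD,BMZ}. For exit-time games this requires controllability, or continuity of the values, at the boundary. Results of the second kind are theorems of the alternative \cite{KS,Chentsov,Cardaliaguet}. They concern winning conditions that are closed for one of the players, and use convex velocity sets or generalized motions. In particular, they give $V^-\le V^+$ for time-optimal games with convex velocity sets and no lifeline. Results of the third kind replace the terminal sets by their $\varepsilon$-neighbourhoods and let $\varepsilon\to0$. A feedback value is obtained in this way for time-optimal games in \cite{Subbotin}, and for exit-time games in \cite{Kolpakova}, where the Dirichlet problem is assumed to have a minimax solution. For games with lifeline see also \cite{MK}. These results do not decide whether $V^-\le V^+$ for the exact exit time in general.

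The work closest to ours is that of Bollob\'as, Leader and Walters \cite{BLW}. They prove that at least one player wins the bounded-time lion and man game in a compact metric space, and that both may win. By transfinite induction they also construct a noncompact metric space carrying a race that neither player can win or draw, and deduce that a game of two lions and one man may have no winner. Their argument, like the theory of games of timing, rests on pre-emption: whenever one player acts, the other could have acted earlier. We use this idea as well. The difficulty in our setting is that no motion can stop near the initial time. Who acted first must therefore be recorded in a finite-dimensional state that depends continuously on the motion, and the opponent can imitate or mask the record.

Our main result, Theorem~\ref{th:main}, concerns systems
\[
\dot x=F_1(x,y)+p+q,\qquad \dot y=F_2(x,y)
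\]
with given convex compact control sets $P,Q\subset\R^n$. The inequality $V^-\le V^+$ holds for all such systems and all exit-time games exactly when one of the sets $P$, $-Q$ is a Minkowski summand of the other. Equivalently, the Hamiltonian is convex or concave in the gradient, as in a problem with one player. For every other pair $P,Q$ we construct a smooth game of bounded duration and an initial state at which the inequality fails. The summand property is the complete sweeping condition of linear pursuit theory \cite{GN}, and its sufficiency is Pontryagin's cancellation argument \cite{Pontryagin}. The new part is its necessity.

Two further theorems show that the failure depends neither on specially designed smooth coefficients nor on exceptional initial states. Theorem~\ref{th:poly} reverses the values at one state of a polynomial system whose terminal sets are circular cylinders. When the first player has only two control values, no lifeline is needed. Theorem~\ref{th:any} realizes two arbitrary Borel functions with values in $[0,1]$, up to a common affine term, as $V^-$ and $V^+$ of a smooth game on an open set. We know of no earlier exit-time game with $V^->V^+$ under the standard assumptions listed below.

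Sections~\ref{sec:setting} and~\ref{sec:values} define the game and its values. Section~\ref{sec:criterion} proves the criterion. Section~\ref{sec:poly} treats the polynomial game, and Section~\ref{sec:any} constructs games with prescribed values.

\section{Problem setting}\label{sec:setting}

Consider the system
\begin{equation}\label{eq:sys}
\dot z(t)=f(z(t),p(t),q(t)),\qquad z(0)=z_0\in\R^d.
\end{equation}
The controls are measurable functions on $[0,\infty)$ with values in nonempty compact sets $P$ and $Q$. Let $M_1,M_2\subset\R^d$ be closed sets at a positive distance from each other, where $M_2$ may be empty. Put
\[
\tau=\min\{t\ge0:z(t)\in M_1\cup M_2\},\qquad
J(z(\cdot))=\int_0^\tau g(z(t))\,dt+\sigma(z(\tau)),
\]
with $J=+\infty$ if neither set is reached. The standard assumptions, as in \cite{Kolpakova}, are:
\begin{description}
\item[A1] $f$ is continuous and grows at most linearly in $z$;
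\item[A2] $f$ and $g$ are Lipschitz in $z$, uniformly in the controls;
\item[A3] $\min_p\max_q\langle s,f(z,p,q)\rangle=\max_q\min_p\langle s,f(z,p,q)\rangle$ for all $z,s$;
\item[A4] $\inf g>0$;
\item[A5] $\sigma$ is nonnegative, bounded and Lipschitz on $M_1$, and equals $+\infty$ on $M_2$.
\end{description}
In all systems below, $f$ is the sum of a function of $(z,p)$ and a function of $(z,q)$, so the Isaacs condition A3 holds.

The game is \emph{time-optimal} if $g\equiv1$ and $\sigma=0$ on $M_1$. We call it \emph{smooth} if $f$ is $C^\infty$ in $z$, both $f$ and $D_zf$ are bounded, and $M_1,M_2$ are closures of open sets with $C^\infty$ boundaries. These sets need not be bounded or connected.

We shall use the standard fact that every open subset of a Euclidean space has the form $\{\varphi>0\}$ for a nonnegative $C^\infty$ function $\varphi$ that is bounded together with each of its derivatives.

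Our systems contain a clock $\theta$ with $\dot\theta=1$. Let $m$ be a $C^\infty$ function of the other coordinates for which $0$ is a regular value. For $T\in\R$ define the \emph{gate}
\begin{equation}\label{eq:gate}
\Gamma(T,m)=\{z:\ 16(\theta-T)^2\le\tanh m(z)\}.
\end{equation}

\begin{remark}\label{rem:gate}
The gate lies in the slab $|\theta-T|\le1/4$. Its boundary is smooth: at a zero of $16(\theta-T)^2-\tanh m$, either the derivative in $\theta$ is nonzero, or $m=0$ and hence $Dm\ne0$. A motion with $m\ge0$ at $\theta=T$ meets the gate at or before that moment. A motion with $m<0$ throughout the slab misses it.
\end{remark}

\section{Nonanticipative strategies and value functions}\label{sec:values}

\begin{definition}
A \emph{strategy} of the first player is a map $\alpha$ from controls $q(\cdot)$ to controls $p(\cdot)$ such that, for every $t>0$, the equality $q=q'$ a.e.\ on $[0,t]$ implies $\alpha[q]=\alpha[q']$ a.e.\ on $[0,t]$. Strategies $\beta$ of the second player are defined symmetrically.
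\end{definition}

No continuity or measurability of these maps is required. Write $J(z_0,p,q)$ for the payoff of the motion \eqref{eq:sys}. The lower and upper values are
\[
V^-(z_0)=\inf_\alpha\sup_{q(\cdot)}J(z_0,\alpha[q],q),\qquad
V^+(z_0)=\sup_\beta\inf_{p(\cdot)}J(z_0,p,\beta[p]).
\]
The same formulas make sense for any functional $J$ of the motion with values in $[-\infty,+\infty]$.

\begin{remark}\label{rem:feedback}
A feedback strategy together with a partition of the time axis defines a strategy in the above sense. So do step-by-step procedures with memory, with a guide or with a delay. Hence, for the exact exit time, no such procedure guarantees less than $V^-$ to the first player or more than $V^+$ to the second. If $V^-(z_0)>V^+(z_0)$, the two guaranteed results differ in all these classes.
\end{remark}

\section{A criterion for the order of the values}\label{sec:criterion}

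In this section $P,Q\subset\R^n$ are nonempty, convex and compact. We consider systems
\begin{equation}\label{eq:add}
\dot z=F(z)+(p+q,0),\qquad z\in\R^n\times\R^l,
\end{equation}
with a Lipschitz drift $F$. Up to terms affine in the gradient, their Hamiltonian is
\[
H(s)=\min_{p\in P}\langle s,p\rangle+\max_{q\in Q}\langle s,q\rangle,\qquad s\in\R^n.
\]
For sets $A,B$ we write $A-B=\{a-b:a\in A,\ b\in B\}$.

We first find a velocity from which either player can force a deviation.

\begin{proposition}\label{pr:geom}
Suppose that $H$ is neither convex nor concave. Then there are a unit vector $s$ and points $p_0,p_1\in P$, $q_0,q_1\in Q$ such that $p_0$ is the only minimizer of $\langle s,\cdot\rangle$ on $P$, $q_0$ is its only maximizer on $Q$, and
\[
p_0+q_0\notin P+q_1,\qquad p_0+q_0\notin p_1+Q.
\]
\end{proposition}

\begin{proof}
Let $D$ be the set of $s\neq0$ for which both the minimizer and the maximizer are unique. It is dense, because support functions are differentiable almost everywhere. For $s\in D$ let $v(s)$ be the sum of these two points, so that $H(s)=\langle s,v(s)\rangle$.

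Say that $s$ is of the first type if $v(s)\in P+q$ for all $q\in Q$. In that case
\[
H(s')=\max_q\min_p\langle s',p+q\rangle\le\langle s',v(s)\rangle\quad\text{for all }s'.
\]
Say that $s$ is of the second type if $v(s)\in p+Q$ for all $p\in P$. In that case $H\ge\langle\cdot,v(s)\rangle$.

Suppose that every $s\in D$ is of at least one type. If both types occur, then $H$ lies between two linear functions and is linear. If only the first type occurs, then $H$ agrees on $D$ with the continuous concave function $\inf_{s\in D}\langle\cdot,v(s)\rangle$, so $H$ is concave. If only the second type occurs, then $H$ is convex for the same reason. All three cases are excluded. Thus some $s\in D$ is of neither type, and we normalize it.
\end{proof}

\begin{proposition}\label{pr:reverse}
Suppose that $H$ is neither convex nor concave. Then there is a smooth time-optimal game with lifeline of the form \eqref{eq:add}, with $l=5$, in which every motion from the origin stops by time $5$ and
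\[
V^-(0)=+\infty,\qquad V^+(0)\le4.
\]
\end{proposition}

\begin{proof}
Take $s,p_0,p_1,q_0,q_1$ from Proposition~\ref{pr:geom}. Denote the first $n$ coordinates by $x$ and give them the constant drift $-p_0-q_0$. After translating $P$ and $Q$, we may assume that $p_0=q_0=0$ and $\dot x=p+q$. Then
\begin{equation}\label{eq:sign}
\langle s,p\rangle>0\quad(p\in P\setminus\{0\}),\qquad
\langle s,q\rangle<0\quad(q\in Q\setminus\{0\}).
\end{equation}
Put
\begin{gather*}
\delta=\min\{\operatorname{dist}(0,P+q_1),\operatorname{dist}(0,p_1+Q)\},\qquad
L=\max\{\|p_1\|,\|q_1\|\},\\
\mu(\rho)=\inf\{|\langle s,v\rangle|:\ v\in P\cup Q,\ \|v\|\ge\rho\}.
\end{gather*}
We have $\delta>0$. By \eqref{eq:sign} and compactness, $\mu(\rho)\in(0,+\infty]$ for $\rho>0$.

\emph{Step 1. Windows.} Choose inductively a decreasing sequence $\ell_k\in(0,2^{-k})$, $k\ge1$, such that, with $\rho_k=\delta\ell_k/3$,
\begin{equation}\label{eq:scales}
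L\ell_{k+1}<\min\{\rho_k/2,\ \mu(\rho_k/2)\}.
\end{equation}
The \emph{windows} $I_k=(2^{-k},2^{-k}+\ell_k)$ lie in $(0,1)$ and have disjoint closures. A larger index means an earlier window. We say that a motion \emph{marks} $I_k$ if $\|x(t)\|>\rho_k$ for some $t\in I_k$.

Let $q^j$ be the control equal to $q_1$ on $I_j$ and to $0$ elsewhere. The following assertions hold for every control $p(\cdot)$.
\begin{itemize}
\item[(a)] Under $q^j$, the window $I_j$ is marked.
\item[(b)] If, under $q^j$, a window $I_k$ with $k<j$ is marked, then $\langle s,x(t)\rangle>0$ for all $t\ge1$.
\item[(c)] If, under $q\equiv0$, some window is marked, then $\langle s,x(t)\rangle>0$ for all $t\ge1$.
\end{itemize}
For (a), the increment of $x$ over $I_j$ belongs to $\ell_j(P+q_1)$ by convexity. Its norm is at least $3\rho_j$. Hence $\|x\|>\rho_j$ at one of the endpoints of $I_j$, and so at nearby interior points.

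For (b), put $\pi(t)=\int_0^tp$. The function $\langle s,\pi(t)\rangle$ is nondecreasing, and $\pi(t)\in tP\subset P$ for $t\le1$. After $I_j$ we have $x(t)=\pi(t)+\ell_jq_1$. Let $t_*\in I_k$ satisfy $\|x(t_*)\|>\rho_k$. Then $\|\pi(t_*)\|>\rho_k/2$ by \eqref{eq:scales}. Consequently, for $t\ge t_*$,
\[
\langle s,x(t)\rangle\ge\langle s,\pi(t_*)\rangle-L\ell_j\ge\mu(\rho_k/2)-L\ell_{k+1}>0.
\]
The same argument without the term $\ell_jq_1$ proves (c).

Let $p^j$ equal $p_1$ on $I_j$ and $0$ elsewhere. By symmetry, (a)--(c) hold for $p^j$ and $p\equiv0$ against every $q(\cdot)$, with the conclusion $\langle s,x(t)\rangle<0$ in (b) and (c).

\emph{Step 2. The system.} Choose nonnegative smooth functions $\varphi(\theta,x)$, $\varphi_1(\theta,x)$ and $\gamma(\theta)$, bounded and with bounded derivatives, such that
\begin{gather*}
\{\varphi>0\}=\bigcup_k I_k\times\{\|x\|>\rho_k\},\qquad
\{\varphi_1>0\}=\bigcup_{k\text{ odd}}I_k\times\{\|x\|>\rho_k\},\\
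\{\gamma>0\}=(0,1)\setminus\bigcup_k\overline{I_k}.
\end{gather*}
The five extra coordinates start at zero and satisfy
\begin{gather*}
\dot\theta=1,\qquad \dot y_1=\varphi_1(\theta,x),\qquad \dot y_2=\varphi(\theta,x),\\
\dot y_3=\gamma(\theta)\tanh y_2,\qquad \dot y_4=\varphi(\theta,x)\tanh y_3.
\end{gather*}
All $y_i$ are nondecreasing, and they are constant for $t\ge1$. We have $y_1(1)>0$ exactly when some odd window is marked. Since $\gamma$ vanishes on the windows and is positive between them, $y_3$ is positive on $I_k$ exactly when an earlier window is marked. Therefore $y_4(1)>0$ exactly when at least two windows are marked.

\emph{Step 3. The terminal sets.} Put
\[
M_1=\Gamma(3,-y_4)\cup\Gamma(4,-\langle s,x\rangle),\qquad
M_2=\Gamma(2,-y_1-y_4)\cup\{\theta\ge5\}.
\]
By Remark~\ref{rem:gate}, these sets have smooth boundaries and lie at distance at least $1/2$ from each other. Every motion stops by time $5$, and the following rules apply.
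\begin{itemize}
\item If exactly one window is marked, then $J=3$ if it is odd and $J=+\infty$ if it is even.
\item If at least two windows are marked, the gates at times $2$ and $3$ are missed. Then $J\le4$ if $\langle s,x\rangle<0$ on $[1,\infty)$, and $J=+\infty$ if $\langle s,x\rangle>0$ on $[1,\infty)$.
\end{itemize}

\emph{Step 4. Neither player wins.} Fix a strategy $\alpha$. Let $N$ be the set of indices of the windows marked when $\alpha$ is played against $q\equiv0$.

Case 1: $N$ is infinite. By (c), the control $q\equiv0$ gives $J=+\infty$.

Case 2: $N$ is finite. Take an even $j$ larger than all elements of $N$ and play $q^j$. By nonanticipativity, the motion on $[0,2^{-j}]$ is unchanged, so no window earlier than $I_j$ is marked. By (a), $I_j$ is marked. If it is the only marked window, then $J=+\infty$ because $j$ is even. Otherwise a later window is marked, and $J=+\infty$ by (b).

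Thus $V^-(0)=+\infty$. Now fix a strategy $\beta$ and play $p\equiv0$ against it. If infinitely many windows are marked, then $J\le4$ by the symmetric form of (c). Otherwise play $p^j$ with a sufficiently large odd $j$. Either $I_j$ is the only marked window and $J=3$, or a later window is marked too and $J\le4$ by the symmetric form of (b). Thus $V^+(0)\le4$.
\end{proof}

\begin{theorem}\label{th:main}
For nonempty convex compact sets $P,Q\subset\R^n$ the following are equivalent.
\begin{itemize}
\item[(i)] There is a convex compact set $R$ with $P=R-Q$ or $Q=R-P$.
\item[(ii)] The function $H$ is concave or convex.
\item[(iii)] $V^-\le V^+$ for every $l$, every system \eqref{eq:add}, every initial state and every functional $J$ of the motion.
\item[(iv)] $V^-\le V^+$ at every initial state of every smooth time-optimal game with lifeline of the form \eqref{eq:add} with $l=5$.
\end{itemize}
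\end{theorem}

\begin{proof}
Let $h_A$ denote the support function of $A$. Then $H=h_Q-h_{-P}$. The finite convex positively homogeneous functions are exactly the support functions of convex compact sets, and $h_{A+B}=h_A+h_B$. This gives the equivalence of (i) and (ii). Clearly (iii) implies (iv), and (iv) implies (ii) by Proposition~\ref{pr:reverse}.

It remains to derive (iii) from (i). For a measurable function $r(\cdot)$ with values in $R$, let $z_r$ solve $\dot z=F(z)+(r,0)$, $z(0)=z_0$.

Suppose that $P=R-Q$. The strategy $\alpha[q](t)=r(t)-q(t)$ produces $z_r$ against every $q(\cdot)$. Hence $V^-(z_0)\le\inf_rJ(z_r)$. Next, the map $p\mapsto Q\cap(R-p)$ on $P$ has nonempty compact values and a closed graph, so it has a Borel selection $\hat q$. The strategy $\beta[p](t)=\hat q(p(t))$ produces only motions of the form $z_r$. Hence $V^+(z_0)\ge\inf_rJ(z_r)$.

If $Q=R-P$, the symmetric argument gives $V^-(z_0)\le\sup_rJ(z_r)\le V^+(z_0)$.
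\end{proof}

\begin{remark}
Infinite payoffs are not essential in Proposition~\ref{pr:reverse}. Make $M_2$ a part of the target, with exit cost $3$. The new game has no lifeline and satisfies A1--A5. The same controls give $V^-(0)\ge5$ and $V^+(0)\le4$.
\end{remark}

\begin{remark}
Randomization does not help against an opponent who may observe the state once. Let $\alpha_\omega$ be a random strategy such that, for each fixed $q(\cdot)$, the motion is measurable in $\omega$. For even $j$, let the second player use $q=0$ until time $2^{-j}$, then follow $q^j$ if $y_2(2^{-j})=0$, and keep $q=0$ otherwise. By Step~4, for each $\omega$ this rule leads to the lifeline for all large even $j$. So the probability of reaching the target tends to $0$ along even $j$. Symmetrically, against any random strategy of the second player, the first player reaches the target by time $4$ with probability arbitrarily close to $1$.
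\end{remark}

\section{A polynomial time-optimal game}\label{sec:poly}

In the preceding construction, infinitely many windows were built into the drift. We now show that the players can generate the required time scales themselves. Let $q=(q_1,q_2)\in Q=[0,1]^2$, let $P=\{-1,1\}$ or $P=[-1,1]$, and consider
\begin{equation}\label{eq:poly}
\begin{gathered}
\dot\theta=1,\qquad \dot x=p,\qquad \dot a=x^2,\qquad \dot y=q_1,\\
\dot w=q_2\,(x^2-a)\,y\,(\theta-y)-(1-q_1)\,y.
\end{gathered}
\end{equation}
All motions in this section start at the origin. Put $v=\theta-y$. The functions $a,y,v$ are nonnegative and nondecreasing, $y(t)+v(t)=t$, and
\begin{equation}\label{eq:w}
\dot w=q_2(x^2-a)yv-y\dot v.
\end{equation}

\begin{proposition}\label{pr:poly}
For either choice of $P$ the following assertions hold.
\begin{itemize}
\item[(a)] Against every strategy $\alpha$ there is a control $q(\cdot)$ such that either $a(1)=0$, or $w(t)>0$ for all $t\ge1$.
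\item[(b)] Against every strategy $\beta$ there is a control $p(\cdot)$ such that $a(t)>0$ for all $t>0$ and $-3\le w(t)\le0$ for all $t\in[1,3]$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Play $q\equiv0$ against $\alpha$ and suppose that $a(1)>0$. Then $x(t_*)^2>a(t_*)$ for some $t_*\in(0,1)$, since otherwise $\dot a\le a$ would give $a(1)=0$. On $[0,1]$ the function $x^2-a$ is $3$-Lipschitz for all controls. Hence there is $t^*\in(t_*,1)$ such that $x^2>a$ on $[t_*,t^*]$ for every continuation of the motion after $t_*$.

Now play $q=(0,0)$ until $t_*$, then $q=(1,1)$ until $t^*$, and $q=(1,0)$ afterwards. The motion up to $t_*$ is unchanged. After $t_*$ we have $v=t_*$ and $y=t-t_*$. By \eqref{eq:w}, $w$ becomes positive on $(t_*,t^*]$ and is constant afterwards.

(b) We first define a control $p^*$ on $[0,1]$ with values $\pm1$. For each $s=4^{-k}$, $k\ge1$, put $p^*=1$ on $(2s,3s)$ and $p^*=-1$ on $(3s,4s)$. On $(s,2s)$ let $p^*$ alternate between $1$ and $-1$ on an even number of equal subintervals. Then $x(2^{-j})=0$ for all $j\ge0$. We take the subintervals so short that, on $[s,2s]$,
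\begin{equation}\label{eq:quiet}
x^2\le\int_{s/2}^sx(t)^2\,dt\le a.
\end{equation}
The middle term is positive and does not depend on these subdivisions. Also $|x|\le1/4$ and $0<a(t)\le t/16$ on $(0,1]$.

We claim that, under $p^*$ and any control $q(\cdot)$,
\begin{equation}\label{eq:claim}
w(2^{-j})\le0\quad\text{for some }j\ge0.
\end{equation}
Suppose not, and let $s=4^{-k}$ with $k\ge2$, so that $a(4s)\le1/64$. By \eqref{eq:w}, \eqref{eq:quiet} and monotonicity,
\[
0<w(2s)\le a(s)y(s)v(s)-y(s)\bigl(v(2s)-v(s)\bigr).
\]
Hence $v(s)>0$ and $v(2s)-v(s)\le v(s)/64\le s/64$. It follows that $y(2s)\ge s/2\ge y(4s)/8$. Similarly,
\[
0<w(4s)\le a(4s)y(4s)v(4s)-y(2s)\bigl(v(4s)-v(2s)\bigr),
\]
and so $v(4s)-v(2s)\le v(4s)/8$. Combining the estimates gives
\[
v(4s)\le\tfrac87\cdot\tfrac{65}{64}\,v(s)<2v(s).
\]
Iterating, we obtain $0<v(4^{-2})\le2^{k-2}v(4^{-k})\le2^{k-2}4^{-k}$ for all $k\ge2$. This is impossible, which proves \eqref{eq:claim}.

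Apply \eqref{eq:claim} to $q=\beta[p^*]$ and write $t_0=2^{-j}$. Let $p$ equal $p^*$ up to $t_0$. Afterwards let it alternate between $1$ and $-1$ so quickly that $x^2\le a(t_0)$. By nonanticipativity, the motion generated by $p$ and $\beta[p]$ has $w(t_0)\le0$. By \eqref{eq:w}, $w$ is nonincreasing after $t_0$. Finally, $|x|\le1/4$ and $yv\le t^2/4$ at all times. Thus, for $t\le3$,
\[
w(t)\ge-\int_0^3ayv\,dt-y(3)v(3)\ge-\tfrac3{16}\cdot\tfrac94-\tfrac94>-3.\qedhere
\]
\end{proof}

Define the circular cylinders
\[
C_1=\{(\theta-3)^2+(w+\tfrac32)^2\le\tfrac94\},\qquad
C_2=\{(\theta-1)^2+(a+\tfrac14)^2\le\tfrac1{16}\}.
\]
They lie in the slabs $3/2\le\theta\le9/2$ and $3/4\le\theta\le5/4$, respectively.

\begin{theorem}\label{th:poly}
The time-optimal game for system \eqref{eq:poly} with target $M_1=C_1$ satisfies
\[
V^-(0)=+\infty,\qquad V^+(0)\le3
\]
in each of the following cases:
\begin{itemize}
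\item[(1)] $P=\{-1,1\}$ and $M_2=\varnothing$;
\item[(2)] $P=[-1,1]$ and $M_2=C_2$.
\end{itemize}
\end{theorem}

\begin{proof}
Given $\alpha$, take the control from Proposition~\ref{pr:poly}(a). If $w>0$ for $t\ge1$, the motion never meets $C_1$. The equality $a(1)=0$ is impossible in case (1), since it forces $p=0$ a.e.\ on $[0,1]$. In case (2) it means that the motion meets the lifeline at time $1$. Hence $V^-(0)=+\infty$.

Given $\beta$, take the control from Proposition~\ref{pr:poly}(b). The motion avoids $C_2$, because $a>0$ for $t>0$, and it belongs to $C_1$ at time $3$. Hence $V^+(0)\le3$.
\end{proof}

\begin{remark}\label{rem:cut}
For $t\le5$, all motions from the origin stay in a fixed ball. Multiply the right-hand sides for $a$ and $w$ by a smooth compactly supported function equal to $1$ on this ball. The values at the origin do not change, and A1--A5 hold globally. Case (1) is then an ordinary time-optimal game, so it has a feedback value in the $\varepsilon$-neighbourhood sense of \cite{Subbotin,Kolpakova}. Thus the existence of that value does not imply $V^-\le V^+$ for the exact exit time.
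\end{remark}

\section{Construction of games with prescribed values}\label{sec:any}

So far the values have been reversed at one initial state. We now show that, on an open set, they can be prescribed independently of each other as functions of part of the state.

\begin{theorem}\label{th:any}
For each $k\ge1$ there is a control-affine system with state $z=(\theta,\xi,\eta,e)\in\R\times\R^k\times\R^8\times\R$ and control sets $P=[-1,1]^8$, $Q=[0,1]^2$ that has the following property. For any Borel functions $u^-,u^+:\R^k\to[0,1]$ one can choose a target and a lifeline so that the time-optimal game is smooth and
\[
V^-(z)=10-\theta+u^-(\xi),\qquad V^+(z)=10-\theta+u^+(\xi)
\]
on the open set $O=(-1,0)\times\R^k\times(-1,1)^8\times(-1,1)$. Every motion from $O$ stops by time $13$.
\end{theorem}

\begin{proof}
The first player will announce a cost $c$ together with a certificate. The second player may challenge the certificate. If it is correct, an auxiliary game decides whether the announced cost is attained.

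\emph{Step 1. Four auxiliary games.} Consider \eqref{eq:poly} on $[0,1]$, starting at the origin, with $p\in[-1,1]$. In game $i\in\{0,1,2,3\}$ the first player wins under the condition shown below, and the second player wins otherwise.
\[
\begin{array}{c|l|l}
i&\text{the first player wins}&\text{who has a winning strategy}\\\hline
0&\text{never}&\text{the second player only}\\
1&\text{always}&\text{the first player only}\\
2&\text{if }x(1)=2y(1)-1&\text{both players}\\
3&\text{if }a(1)>0\text{ and }w(1)\le0&\text{neither player}
\end{array}
\]
The last row follows from Proposition~\ref{pr:poly}. In game $2$ the first player wins with $p=2q_1-1$. The second player uses a device from \cite[Theorem~8]{BLW}. If $p=1$ a.e.\ on some initial interval, he plays $q\equiv(0,0)$, and then $x(1)>-1=2y(1)-1$. Otherwise he plays $q\equiv(1,0)$, and then $x(1)<1=2y(1)-1$. This rule is nonanticipative, since it is determined by the restriction of $p$ to any interval $[0,t]$ with $t>0$.

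For $c\in[0,1]$ let $\iota(\xi,c)$ be the number of the unique auxiliary game in which
\begin{equation}\label{eq:type}
\begin{aligned}
&\text{the first player has a winning strategy}\iff c\ge u^-(\xi),\\
&\text{the second player has a winning strategy}\iff c<u^+(\xi).
\end{aligned}
\end{equation}

\emph{Step 2. Certificates.} Write $\eta=(\zeta,c,i,r,x,a,y,w)$. The set
\[
S=\{(\xi,c,i,x,a,y,w):\ c\in[0,1],\ i=\iota(\xi,c),\ x=a=y=w=0\}
\]
is Borel. Every Borel subset of a Euclidean space $X$ is the projection of a closed subset of $X\times\mathcal N$, where $\mathcal N$ is the space of irrational numbers in $[0,1]$; see \cite[Section~14]{Kechris}. Thus $S$ is the projection, along the coordinate $r$, of a $G_\delta$ set $D\subset\R^{k+6}\times[0,1]$. Write $\R^{k+7}\setminus D=\bigcup_{j\ge3}E_j$ with $E_j$ closed. Then
\[
E=\{e=0\}\cup\bigcup_{j\ge3}\bigl(E_j\times\{e=1/j\}\bigr)
\]
is closed. For a given $\xi$, call $\eta$ \emph{correct} if $\zeta=0$ and $(\xi,c,i,x,a,y,w,r)\in D$. For each $c\in[0,1]$ there is a correct $\eta\in[0,3]^8$ with this value of $c$.

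\emph{Step 3. The system.} Let $\kappa\ge0$ be smooth, positive exactly on $(0,1)$, and of integral $1$. Put $K(t)=\int_{-\infty}^t\kappa$. Let $\Phi(\theta,x,a,y,w,p_1,q)\in\R^4$ consist of the right-hand sides for $x,a,y,w$ in \eqref{eq:poly}, with $p_1$ in place of $p$ and with the cutoff of Remark~\ref{rem:cut}. Set
\begin{gather*}
\dot\theta=1,\qquad\dot\xi=0,\qquad \dot e=2\kappa(\theta-1)(2q_1-1),\\
\dot\eta=5\kappa(\theta)\,p+\kappa(\theta-7)\bigl(0,0,0,0,\Phi(K(\theta-7),x,a,y,w,p_1,q)\bigr).
\end{gather*}
For a motion from $O$, the coordinates other than $\theta$ change only in three stages. While $0\le\theta\le1$, the first player alone moves $\eta$, and he can reach any point of $[0,3]^8$. While $1\le\theta\le2$, the second player alone moves $e$, and he can reach any point of $[-1,1]$. While $7\le\theta\le8$, and provided $\eta$ is correct, the players run system \eqref{eq:poly} from the origin in the time variable $K(\theta-7)$. This change of time is a diffeomorphism of open intervals, so it preserves controls and strategies.

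\emph{Step 4. The terminal sets.} Let $C$ be a closed set in the space of all coordinates except $\theta$ and $\zeta$. Choose a smooth $\psi_C\ge0$ with zero set $C$, and put $\Gamma[T,C]=\Gamma(T,\zeta-\psi_C)$. Suppose that $\zeta=0$ and that only the clock changes during the slab of this gate. Then the motion meets the gate exactly when its remaining coordinates lie in $C$, and it does so at $\theta=T$.

Put
\begin{gather*}
m=-\zeta e+(e^2-1)^2(e^2-\tfrac14),\qquad
B_2=\{i=0\}\cup\{i=3,\ a\le0\},\\
B_1=\{i=1\}\cup\{i=2,\ x=2y-1\}\cup\{i=3,\ w\le0\}.
\end{gather*}
Zero is a regular value of $m$, since $\partial_\zeta m=-e$ and $m=-1/4$ when $e=0$. Choose a smooth $\chi:\R\to[-1/4,5/4]$ with $\chi(c)=c$ on $[0,1]$, and define
\begin{align*}
M_1&=\Gamma(3,m)\cup\Gamma[5,\{e\le0\}]\cup\Gamma[10+\chi(c),B_1],\\
M_2&=\Gamma(4,e^2-\tfrac14)\cup\Gamma[6,E]\cup\Gamma[9,B_2]\cup\{\theta\ge12\}.
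\end{align*}
In the last part of $M_1$, the number $T$ in \eqref{eq:gate} is replaced by $10+\chi(c)$. Its boundary is still smooth, because the defining function has nonzero derivative in $\zeta$. The seven parts lie in slabs at mutual distance at least $1/4$. So the game is smooth, and every motion from $O$ stops by time $13$.

Consider the value of $\eta$ at $\theta=1$.

Case 1: $\eta$ is not correct. If $\zeta\ne0$, the second player chooses $e=\operatorname{sign}\zeta$. Then $m<0$, and the motion stops on the lifeline by $\theta=4$. If $\zeta=0$, then $(\xi,c,i,x,a,y,w,r)$ belongs to some $E_j$, and he chooses $e=1/j$. The motion misses the first three gates and meets the lifeline at $\theta=6$. In both situations he forces $J=+\infty$.

Case 2: $\eta$ is correct. If $|e|\ge1/2$, the motion stops on the target by $\theta=3$. If $-1/2<e\le0$, it stops on the target at $\theta=5$. If $0<e<1/2$, it misses the first four gates, and the auxiliary game $\iota(\xi,c)$ is played. If the first player wins that game, the motion stops on the target at $\theta=10+c$. Otherwise it stops on the lifeline.

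\emph{Step 5. The values.} Fix an initial state in $O$ with clock value $\theta_0$, and put $T_0=10-\theta_0$.

The first player can move to a correct $\eta$ with $c=u^-(\xi)$ and then follow a winning strategy in the auxiliary game, which exists by \eqref{eq:type}. Hence $V^-\le T_0+u^-(\xi)$.

Conversely, fix $\alpha$ and any control of the second player up to $\theta=1$. This determines $\eta$. If $\eta$ is not correct, continue as in Case~1. If it is correct, steer $e$ to $1/3$, so that $J\ge T_0+c$. If moreover $c<u^-(\xi)$, fix the control up to $\theta=7$. The strategy that $\alpha$ induces in the auxiliary game is not winning, so some continuation gives $J=+\infty$. Hence $V^-\ge T_0+u^-(\xi)$.

Next, let the second player observe $\eta$ at $\theta=1$ and act as in Case~1 if it is not correct. Otherwise let him steer $e$ to $1/3$ and, if $c<u^+(\xi)$, follow a winning strategy in the auxiliary game. This rule is nonanticipative and gives $V^+\ge T_0+u^+(\xi)$.

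Finally, fix $\beta$. Let the first player move to a correct $\eta$ with $c=u^+(\xi)$, and fix his control up to $\theta=7$. Either the motion has already stopped on the target, or $\beta$ induces a strategy in the auxiliary game. By \eqref{eq:type} this strategy is not winning, so some continuation gives $J=T_0+c$. Hence $V^+\le T_0+u^+(\xi)$.
\end{proof}

For example, $u^-\equiv1$ and $u^+\equiv0$ give finite smooth values on $O$ with $V^-=V^++1$. Taking both functions equal to the indicator of $\mathbb Q^k$ gives $V^-=V^+$ on $O$, and this common value is nowhere continuous there.

\section{Conclusion}

For the exact exit time, the Isaacs condition and smooth data do not ensure that at least one player can win. For additive controls with convex compact control sets, the inequality $V^-\le V^+$ holds in all games precisely when the Hamiltonian is convex or concave. It also fails for a polynomial time-optimal game, and for smooth data it can fail on an open set. By Remark~\ref{rem:feedback}, enlarging the class of feedback strategies within the nonanticipative ones cannot remove the gap. A general existence theorem must therefore restrict the data or modify the game, as is done in \cite{Subbotin,Kolpakova}.

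Theorem~\ref{th:main} classifies pairs of control sets, with the drift and the uncontrolled coordinates left free. We have not obtained a criterion for a single fixed system, nor determined the smallest dimension in which the values can be reversed.

\end{document}
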